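\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Eu}{\mathbb E_{\mathbf u}}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf 0}
\newcommand{\ii}{\mathrm i}

\title{\textbf{An Elementary Proof of Asymptotic Normality for Random Shift Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random shift test with variance correction is asymptotically exact because the shifted sample covariances of two independent random fields converge to independent, identically distributed normal variables. Wi, Kim, Mrkvi\v cka, Mateu and Park deduced this limit from a general spatial central limit theorem, which rests on a blocking construction at two intermediate scales. We give a short proof that invokes no central limit theorem and has no intermediate scales. Since the two fields are independent, the mixing coefficient enters the fourth moments of their product squared. As a result, the error of the normal approximation on a square $Q$ of the rescaled window is at most $M|Q|^{3/2}$ in the limit. Cutting the square into four shows that the best constant satisfies $M\le M/2$, so the error is zero. The argument proves the original theorem in full. It also shows that finite variances suffice, and that the boundary condition and two of the four rate conditions can be dropped.
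\end{abstract}

\noindent\textit{Keywords:} Central limit theorem, random shift test, sample covariance, stochastic design, strong mixing

\section{Introduction}
\label{sec:intro}

Random shift tests \citep{LS1982,Mrkvicka2021} assess the independence of two spatial processes by comparing a statistic with the values it takes after one process is translated. \citet{Wi2026} extended these tests to spatial regression. Their main theoretical result, Theorem~2 of that paper, states that the sample covariances at well-separated shifts are asymptotically independent and normal with a common variance. The purpose of this manuscript is to prove that theorem from first principles.

The existing proof has two layers. \citet{Wi2026} reduce the problem to a scalar sum, compute its variance, and estimate the contribution of the discarded boundary strips. For normality itself they cite Theorem~3.2 of \citet{Lahiri2003}. That theorem is proved by the method of \citet{Bernstein1927}: the window is divided into a growing number of large blocks separated by small ones, and the two block sizes are balanced against the mixing rate. The four rate conditions in Assumption~3 of \citet{Wi2026} come from this balance. Blocking remains the usual method for randomly placed sites \citep[cf.][]{LahiriZhu2006,Kurisu2020}. The Stein-type argument of \citet{Bolthausen1982} avoids blocks on a lattice. However, it requires mixing between a site and everything far from it, whereas the assumption here is stated for sets of bounded size.

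We use the fact that the summands are products of two independent fields. For bounded fields, this gives in a few lines a fourth moment bound of the same form as for Gaussian variables. Once this bound is available, it is enough to know that four fixed squares of the rescaled window are asymptotically independent, and a contraction argument finishes the proof. A single variance estimate handles the gaps between the squares, the truncation of the fields and the boundary strips. The only fact about mixing that we quote is the covariance inequality for bounded variables.

Several ingredients have earlier sources. The Cram\'er--Wold reduction and the calculation that makes the limiting covariance diagonal are those of \citet{Wi2026}. The factorization of second moments appears in \citet[Theorem~1]{Mrkvicka2021}, and bounding a mixed moment by splitting off a distant point is standard \citep[cf.][]{Doukhan1994}. Our contraction is a spatial version of the fixed point proof of the classical central limit theorem \citep{HW1984,Ott2023}. It is also classical that a fixed number of asymptotically independent blocks suffices when the squared sums are uniformly integrable \citep{Billingsley1968,Denker1986}; \citet{Bal2008} uses such blocks for random fields. What we add is the observation that the product structure supplies the moment bound that these ideas need.

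Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:methods} states the two estimates on which the proof rests. The results are in Section~\ref{sec:theory}, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are given in the supplementary material at the end of this manuscript.

\section{Background}
\label{sec:background}

\subsection{Random Shift Statistics}

Let $\Phi$ and $\Psi$ be independent, centered, strictly stationary random fields on $\R^2$. Independence is the null hypothesis of the test. Let $\bu_1,\bu_2,\dots$ be independent points of a bounded Borel set $\W^0$ with common density $p$, drawn independently of the fields. We set $p=0$ outside $\W^0$. For scaling factors $\lambda_n>0$, the window is $\W^n=\lambda_n\W^0$ and the sites are $\bs_i=\lambda_n\bu_i$, $1\le i\le n$. The finite-dimensional laws of the fields are understood to depend measurably on the sites, as is needed to define the statistics.

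Fix shift vectors $\bv_0=\bz,\bv_1,\dots,\bv_K$, and let $n_k$ be the number of sites in $\W^n_k=\W^n\cap(\W^n+\bv_k)$. The shifted sample covariances are
\[
T^n_k=\frac1{n_k}\sum_{\bs_i\in\W^n_k}\Phi(\bs_i)\Psi(\bs_i-\bv_k),\qquad k=0,\dots,K,
\]
with $T_k^n=0$ if $n_k=0$. Put $\mathbf T^n=(T^n_0,\dots,T^n_K)^\top$ and $\mathbf D_n=\operatorname{diag}(n_0,\dots,n_K)$.

Throughout, $|A|$ is the area of $A$, and squares are closed with sides parallel to the axes. We write $\Eu$ for expectation given the locations, and $C_F$ for the autocovariance function of a stationary field $F$.

\subsection{Strong Mixing}

For a field $X$ and sets $A,B\subset\R^2$, let $\alpha_X(A,B)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X(\bs):\bs\in A)$ and $E'\in\sigma(X(\bs):\bs\in B)$. If real variables $U$ and $V$ are measurable with respect to these two $\sigma$-fields and $|U|,|V|\le1$, then \citep{Ibragimov1962}
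\begin{equation}\label{eq:cov}
|\E UV-\E U\,\E V|\le4\alpha_X(A,B).
\end{equation}
Taking real and imaginary parts gives the same inequality for complex variables, with constant $16$.

Let $\alpha(a;b)$ be the supremum of $\alpha_\Phi(A,B)$ and $\alpha_\Psi(A,B)$ over sets $A,B$ at distance at least $a$, each a disjoint union of at most three squares of total area at most $b$. This is all we need of the coefficient of \citet{Lahiri2003}. Allowing any finite number of squares and using the $\ell^1$ distance, as in \citet[equation~(3.4)]{LahiriZhu2006}, can only increase it. So can treating $(\Phi,\Psi)$ as one bivariate field. Our results therefore hold under each of these conventions.

\section{Methods}
\label{sec:methods}

\subsection{Second Moments}

The following condition on the design is in force from now on.

\begin{assumption}\label{a:design}
The density $p$ is bounded, and $n/\lambda_n^2\to C_1\in(0,\infty)$.
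\end{assumption}

For a field $F$, a bounded Borel set $A$ and an even Borel function $g$ with $\|g\|_*=\sup|g|+\int|g|<\infty$, define
\begin{gather*}
S_n(F,A)=\frac1{\sqrt n}\sum_{i:\,\bu_i\in A}F(\bs_i),\qquad
G_n(g,A)=\frac1n\sum_{i,j:\,\bu_i,\bu_j\in A}g(\bs_i-\bs_j),\\
\nu(g,A)=g(\bz)\int_Ap+C_1\int_Ap^2\int_{\R^2}g,
\end{gather*}
where the indices run from $1$ to $n$.

\begin{lemma}\label{lem:second}
As $n\to\infty$, $G_n(g,A)\to\nu(g,A)$ in $L^2$. Moreover, $\E|G_n(g,A)|$ and $|\nu(g,A)|$ are at most $\kappa|A|\,\|g\|_*$, where $\kappa$ does not depend on $n$, $g$ or $A$.
\end{lemma}

If $F$ is centered and stationary with integrable covariance, then $\Eu S_n(F,A)^2=G_n(C_F,A)$. Lemma~\ref{lem:second} thus gives
\begin{equation}\label{eq:var}
\E S_n(F,A)^2\le\kappa|A|\,\|C_F\|_*,\qquad \E S_n(F,A)^2\to\nu(C_F,A).
\end{equation}

\subsection{Fourth Moments}

Mixing will be used in two ways only: to separate one point from three, and to separate one square from three.

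\begin{definition}
A centered, strictly stationary field $X$ with finite variance is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[\textup{(M1)}] There is a nonincreasing $\beta:[0,\infty)\to[0,1]$ with $\int_0^\infty t\beta(t)\,dt<\infty$ such that, for all points $\bx_0,\dots,\bx_3$, distinct or not,
\[
\alpha_X(\{\bx_0\},\{\bx_1,\bx_2,\bx_3\})\le\beta\Big(\min_{1\le j\le3}\|\bx_0-\bx_j\|\Big).
\]
\item[\textup{(M2)}] For any four disjoint squares, $\alpha_X(\lambda_nB_1,\lambda_n(B_2\cup B_3\cup B_4))\to0$.
\end{enumerate}
\end{definition}

Both conditions pass from $X$ to any pointwise function $f(X)$. By \eqref{eq:cov} and (M1), a bounded admissible field has integrable covariance.

\begin{lemma}\label{lem:fourth}
Let $X$ and $Y$ be independent, bounded and admissible. There is an even function $\rho\ge0$ with $\|\rho\|_*<\infty$ such that, for all $n$ and $A$,
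\[
\Eu S_n(XY,A)^4\le3\,G_n(\rho,A)^2.
\]
\end{lemma}

Each factor contributes one power of $\beta$ to a fourth moment of $XY$. The proof assigns the two powers to two disjoint pairs of points, after which the sum over quadruples factorizes.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Asymptotic Normality of Products}

\begin{theorem}\label{thm:product}
Let $X$ and $Y$ be independent admissible fields, independent of the locations, with $C_Y$ integrable. Under Assumption~\ref{a:design},
\[
\frac1{\sqrt n}\sum_{i=1}^nX(\bs_i)Y(\bs_i)\overset d\to\mathcal N\big(0,\nu(C_XC_Y,\W^0)\big).
\]
\end{theorem}

We apply Theorem~\ref{thm:product} with $X=\Phi$ and with $Y$ a linear combination of shifts of $\Psi$.

\subsection{Asymptotic Normality of the Test Statistics}

The remaining assumptions are numbered as in \citet{Wi2026}.

\begin{assumption}\label{a:mixing}
$\alpha(a;b)\le\alpha_1(a)h(b)$ for a nonincreasing $\alpha_1$ and a nondecreasing $h$.
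\end{assumption}

\begin{assumption}\label{a:rate}
$\alpha_1(\ell_n)h(\lambda_n^2)\to0$ for some positive sequence $\ell_n=o(\lambda_n)$.
\end{assumption}

\begin{assumption}\label{a:moment}
$\Phi$ and $\Psi$ have finite variances, and $\int_1^\infty t\alpha_1(t)\,dt<\infty$.
\end{assumption}

\begin{assumption}\label{a:support}
For some $R>0$, $C_\Phi(\bh)=C_\Psi(\bh)=0$ whenever $\|\bh\|>R$.
\end{assumption}

\begin{assumption}\label{a:shift}
$\|\bv_k-\bv_l\|>2R$ for $0\le k<l\le K$.
\end{assumption}

The hypotheses of Theorem~2 in \citet{Wi2026} imply all six assumptions. There, $p$ is continuous on a compact set and $n/\lambda_n^2\to C_1$, which gives Assumption~\ref{a:design}. Assumptions~\ref{a:mixing}, \ref{a:support} and~\ref{a:shift} are imposed directly. The first and third of their four rate conditions are
\[
(\log n)^2\Big(\frac{\lambda_{1n}}{\lambda_n}+\frac{\lambda_{2n}}{\lambda_{1n}}\Big)\to0,\qquad
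\frac{\lambda_n^2}{\lambda_{1n}^2}\,\alpha_1(\lambda_{2n})h(\lambda_n^2)\to0,
\]
and these give Assumption~\ref{a:rate} with $\ell_n=\lambda_{2n}$. Finally, they require moments of order $2+\delta$ and $\int_1^\infty t\alpha_1(t)^{\delta/(2+\delta)}dt<\infty$. This gives Assumption~\ref{a:moment}, since $\alpha_1(t)\le1$ for large $t$. The next result therefore contains their theorem.

\begin{theorem}\label{thm:main}
Under the null hypothesis and Assumptions~\ref{a:design}--\ref{a:shift},
\[
\mathbf D_n^{1/2}\mathbf T^n\overset d\to\mathcal N_{K+1}(\bz,\sigma^2\mathbf I),
\]
where $\sigma^2=C_\Phi(\bz)C_\Psi(\bz)+C_2\int_{\R^2}C_\Phi(\bh)C_\Psi(\bh)\,d\bh$ and $C_2=C_1\int_{\W^0}p^2(\bu)\,d\bu$.
\end{theorem}

\subsection{Asymptotic Exactness of the Test}

Let $\overline{T^n}$ be the average of $T^n_0,\dots,T^n_K$. The variance correction ranks the statistics $\widetilde T^n_k=\sqrt{n_k}\,(T^n_k-\overline{T^n})$ and reports
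\[
p^n=\frac1{K+1}\Big(1+\sum_{k=1}^K1(\widetilde T^n_k<\widetilde T^n_0)\Big).
\]

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, suppose that both fields have positive variance. Then $\mathbb P(p^n\le\gamma)\to\gamma$ for every level $\gamma\in[0,1]$ such that $\gamma(K+1)$ is an integer. The same holds if the $T^n_k$ are ranked instead.
\end{corollary}

The positivity condition is needed. If one field vanishes, all statistics are tied and $p^n=1/(K+1)$.

\section{Discussion}
\label{sec:discussion}

We have derived the limit theorem behind the random shift test from a variance calculation, a fourth moment bound and the division of a square into four. The squares and the truncation levels are fixed before $n$ tends to infinity, so there are no rates to balance. This is why the logarithmic factors and the second and fourth rate conditions of \citet{Wi2026} play no role. Their moments of order $2+\delta$ and their condition on the boundary of $\W^0$ are not used either.

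The theorem of \citet{Lahiri2003} has a wider scope. It treats fields that are not products, allows weights and infill sampling, and gives convergence conditionally on almost every design. We do not reprove it, and Theorem~\ref{thm:main} needs none of these features. As in \citet{Wi2026}, the result applies to regression residuals only when the residual field satisfies the stated assumptions. The effect of estimating the trend is a separate question.

\appendix
\bigskip
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of the Main Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:second}}

Write $G_n(g,A)=n^{-1}\sum_{i,j}\xi_{ij}$, where $\xi_{ij}=1_A(\bu_i)1_A(\bu_j)g(\bs_i-\bs_j)$. For $i\ne j$, a change of variables gives
\begin{equation}\label{eq:xi}
\E(|\xi_{ij}|\mid\bu_i)\le1_A(\bu_i)\,\lambda_n^{-2}\sup p\int|g|.
\end{equation}
Since $\mathbb P(\bu_i\in A)\le|A|\sup p$ and $n/\lambda_n^2$ is bounded, $\E|G_n(g,A)|\le\kappa|A|\,\|g\|_*$.

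The diagonal part of $G_n$ is an average of bounded i.i.d.\ variables, so it tends to $g(\bz)\int_Ap$ in $L^2$. With $p_A=p1_A$, the off-diagonal part has mean
\[
\frac{n-1}{\lambda_n^2}\int g(\bh)\int p_A(\bu)\,p_A(\bu+\bh/\lambda_n)\,d\bu\,d\bh\to C_1\int g\int_Ap^2,
\]
by continuity of translation in $L^2$ and dominated convergence. In its variance, terms with disjoint index pairs vanish. By \eqref{eq:xi}, each of the $\mathcal O(n^2)$ covariances with two common indices is $\mathcal O(n^{-1})$. Conditioning on the common index shows that each of the $\mathcal O(n^3)$ covariances with one common index is $\mathcal O(n^{-2})$. After division by $n^2$, the variance is $\mathcal O(n^{-1})$. This proves the convergence, and the bound on $\nu$ follows in the limit. \qed

\subsection{Proof of Lemma~\ref{lem:fourth}}

By scaling, assume $|X|,|Y|\le1$. Let $\beta$ be the maximum of the two functions in (M1). Given $\bx_1,\dots,\bx_4$, put $r=\max_a\min_{b\ne a}\|\bx_a-\bx_b\|$. Split off a point that attains the maximum. As the fields are centered and independent, \eqref{eq:cov} gives
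\[
\Big|\E\prod_{a=1}^4X(\bx_a)Y(\bx_a)\Big|=\Big|\E\prod_{a=1}^4X(\bx_a)\Big|\,\Big|\E\prod_{a=1}^4Y(\bx_a)\Big|\le\{4\beta(r)\}^2.
\]

The four points can be divided into two pairs, each of diameter at most $2r$. Indeed, every point has a neighbor within distance $r$; say that $\bx_2$ is a neighbor of $\bx_1$. If $\|\bx_3-\bx_4\|\le2r$, we are done. Otherwise $\bx_3$ and $\bx_4$ are not neighbors and have no common neighbor, so each can be paired with its own neighbor.

With $\rho(\bh)=4\beta(\|\bh\|/2)$ and $\rho_{ab}=\rho(\bx_a-\bx_b)$, it follows that
\[
\{4\beta(r)\}^2\le\rho_{12}\rho_{34}+\rho_{13}\rho_{24}+\rho_{14}\rho_{23}.
\]
By (M1), $\|\rho\|_*<\infty$. Sum over all quadruples of sites in $\lambda_nA$ and divide by $n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:product}}

Abbreviate $S_n(A)=S_n(XY,A)$ and $\nu(A)=\nu(C_XC_Y,A)$. Both are additive in $A$. Since $C_{XY}=C_XC_Y$, \eqref{eq:var} gives a constant $c$ with
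\begin{equation}\label{eq:small}
\E S_n(A)^2\le c|A|,\qquad 0\le\nu(A)\le c|A|.
\end{equation}
We may replace $X$ by $tX$ for any real $t$. By L\'evy's continuity theorem, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\E e^{\ii S_n(\W^0)}\to e^{-\nu(\W^0)/2}.
\end{equation}

Suppose first that $X$ and $Y$ are bounded. For squares $Q$ of positive area, define
\[
\Delta(Q)=\limsup_{n\to\infty}\E\big|\Eu e^{\ii S_n(Q)}-e^{-\nu(Q)/2}\big|,\qquad
M=\sup_Q\frac{\Delta(Q)}{|Q|^{3/2}}.
\]

\paragraph{Step 1: $M$ is finite.}
We have $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3$ for real $x$, and $|e^{-x/2}-1+x/2|\le x^{3/2}$ for $x\ge0$. Since $\Eu S_n(Q)=0$,
\[
\big|\Eu e^{\ii S_n(Q)}-e^{-\nu(Q)/2}\big|\le\tfrac12\big|\Eu S_n(Q)^2-\nu(Q)\big|+\Eu|S_n(Q)|^3+\nu(Q)^{3/2}.
\]
The first term tends to zero in $L^1$ by Lemma~\ref{lem:second}. Lemmas~\ref{lem:second} and~\ref{lem:fourth} give $\limsup_n\E S_n(Q)^4\le3\nu(\rho,Q)^2$. Hence, by H\"older's inequality,
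\[
\Delta(Q)\le3^{3/4}\nu(\rho,Q)^{3/2}+\nu(Q)^{3/2}.
\]
By Lemma~\ref{lem:second}, this is at most a constant times $|Q|^{3/2}$.

\paragraph{Step 2: $M\le M/2$.}
Let $U$ and $V$ be functions of modulus at most one of the values of $(X,Y)$ at finitely many fixed points of $A$ and of $B$, respectively. Apply \eqref{eq:cov} to $X$ conditionally on $Y$, and then to the variables $\E(U\mid Y)$ and $\E(V\mid Y)$, which depend only on $Y$ in $A$ and in $B$. This gives the familiar bound
\begin{equation}\label{eq:pair}
|\E UV-\E U\,\E V|\le16\{\alpha_X(A,B)+\alpha_Y(A,B)\}.
\end{equation}

Place disjoint squares $B_1,\dots,B_4$ of equal side in the corners of $Q$, and let $H$ be the remaining cross. Use \eqref{eq:pair} three times, with the locations fixed, to split off one square at a time. By (M2),
\[
\Eu\prod_{j=1}^4e^{\ii S_n(B_j)}-\prod_{j=1}^4\Eu e^{\ii S_n(B_j)}\to0
\]
uniformly in the locations. Removing $H$ from $Q$ changes $e^{\ii S_n(Q)}$ by at most $|S_n(H)|$, and changes $e^{-\nu(Q)/2}$ by at most $\nu(H)$. Also, $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers of modulus at most one. Together with \eqref{eq:small}, these facts give
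\[
\Delta(Q)\le\sum_{j=1}^4\Delta(B_j)+\sqrt{c|H|}+c|H|\le4M\Big(\frac{|Q|}4\Big)^{3/2}+\sqrt{c|H|}+c|H|.
\]
The cross can be arbitrarily thin, so $\Delta(Q)\le\frac12M|Q|^{3/2}$. Thus $M\le M/2$, and Step~1 forces $M=0$. Taking $Q\supset\W^0$ proves \eqref{eq:goal} for bounded fields.

\paragraph{Step 3: truncation.}
In general, let $X'$ and $Y'$ be the centered versions of $X1(|X|\le a)$ and $Y1(|Y|\le b)$. They are independent, bounded and admissible. Put $S_n'=S_n(X'Y',\W^0)$. Applying \eqref{eq:var} to both terms of $XY-X'Y'=(X-X')Y+X'(Y-Y')$ gives
\[
\E\{S_n(\W^0)-S_n'\}^2\le2\kappa|\W^0|\,\big\{C_{X-X'}(\bz)\,\|C_Y\|_*+\|C_{X'}\|_*\,C_{Y-Y'}(\bz)\big\}.
\]
Given $\varepsilon>0$, choose first $a$ and then $b$ so large that the right side is at most $\varepsilon^2$. Then $\E e^{\ii S_n(\W^0)}$ and $\E e^{\ii S_n'}$ differ by at most $\varepsilon$. So do the limiting standard deviations of the two sums, which are given by \eqref{eq:var}. Since $x\mapsto e^{-x^2/2}$ is $1$-Lipschitz, the bounded case yields
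\[
\limsup_{n\to\infty}\big|\E e^{\ii S_n(\W^0)}-e^{-\nu(\W^0)/2}\big|\le2\varepsilon.
\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\mathbf c\in\R^{K+1}$, and set $X=\Phi$ and $Y(\bs)=\sum_kc_k\Psi(\bs-\bv_k)$. These fields are independent, centered and strictly stationary, with finite variances. With $L=1+\max_k\|\bv_k\|$, their values at $\bs$ depend only on $\Phi$, respectively $\Psi$, in the square $\bs+[-L,L]^2$. We check that both are admissible.

For (M1), take these squares around $\bx_1,\bx_2,\bx_3$. Whenever two meet, replace them by a square that contains both and whose side is the sum of their sides. This leaves at most three disjoint squares, with sides summing to $6L$, each containing one of the three points. If $r=\min_j\|\bx_0-\bx_j\|>20L$, their distance from the square around $\bx_0$ is at least $r-7\sqrt2L>r/2$. By Assumptions~\ref{a:mixing} and~\ref{a:moment}, we may take $\beta(r)=\min\{1,\alpha_1(r/2)h(36L^2)\}$ for $r>20L$, and $\beta(r)=1$ otherwise.

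For (M2), there are $\varepsilon,b>0$ such that, for large $n$, the squares $\lambda_nB_j+[-L,L]^2$ are at least $\varepsilon\lambda_n$ apart and have total area at most $b\lambda_n^2$. Fix an integer $m>b$. Since $\lambda_{mn}^2/\lambda_n^2\to m$, Assumption~\ref{a:rate} gives, for large $n$,
\[
\alpha(\varepsilon\lambda_n;b\lambda_n^2)\le\alpha_1(\ell_{mn})h(\lambda_{mn}^2)\to0.
\]

By Assumption~\ref{a:support}, $C_Y$ is integrable. For $k\ne l$, Assumption~\ref{a:shift} shows that $\bh$ or $\bh+\bv_k-\bv_l$ has norm greater than $R$. Hence
\[
C_X(\bh)C_Y(\bh)=\sum_{k,l}c_kc_l\,C_\Phi(\bh)C_\Psi(\bh+\bv_k-\bv_l)=\|\mathbf c\|^2C_\Phi(\bh)C_\Psi(\bh),
\]
and $\nu(C_XC_Y,\W^0)=\|\mathbf c\|^2\sigma^2$. Put $Z_k(\bs)=\Phi(\bs)\Psi(\bs-\bv_k)$, so that $XY=\sum_kc_kZ_k$. Theorem~\ref{thm:product} and the Cram\'er--Wold device give
\[
\big(S_n(Z_k,\W^0)\big)_{k=0}^K\overset d\to\mathcal N_{K+1}(\bz,\sigma^2\mathbf I).
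\]

Finally, shift $k$ discards the locations in $A_{kn}=\W^0\setminus(\W^0+\bv_k/\lambda_n)$. Continuity of translation in $L^1$ gives $|A_{kn}|\to0$. Therefore $\E(1-n_k/n)\le|A_{kn}|\sup p\to0$, and $S_n(Z_k,A_{kn})\to0$ in $L^2$ by \eqref{eq:var}. On the event $n_k>0$, whose probability tends to one,
\[
\sqrt{n_k}\,T^n_k=\sqrt{n/n_k}\,\big\{S_n(Z_k,\W^0)-S_n(Z_k,A_{kn})\big\}.
\]
The theorem now follows from Slutsky's theorem. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

By \eqref{eq:var}, which uses no mixing, the expression for $\sigma^2$ is nonnegative for every value of $C_1>0$. Letting $C_1\to\infty$ shows that $\int C_\Phi C_\Psi\ge0$. Hence $\sigma^2\ge C_\Phi(\bz)C_\Psi(\bz)>0$.

Let $N_0,\dots,N_K$ be independent $\mathcal N(0,\sigma^2)$ variables with average $\overline N$. Since $n_k/n\to1$ in probability, Theorem~\ref{thm:main} gives $(\sqrt n\,T^n_k)_k\overset d\to(N_k)_k$ and $(\widetilde T^n_k)_k\overset d\to(N_k-\overline N)_k$. In both limits the coordinates are almost surely distinct, and the rank of coordinate $0$ is uniform on $\{1,\dots,K+1\}$. The rank is continuous at vectors without ties, so $(K+1)p^n$ converges in distribution to this uniform law. \qed

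\end{document}
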